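# A short convergence proof for lifted coordinate descent with trace-norm regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Dudík, Harchaoui and Malick on rank-one descent: the algorithm finds an $\varepsilon$-solution of a trace-norm regularized problem within $8\psi_\lambda(\theta_0)/\alpha\varepsilon^2$ iterations. We prove it, with the same constant, from one potential function and one chain of inequalities. The proof uses no auxiliary lemmas, only one-variable calculus and three textbook properties of matrix norms. Convergence to the optimum follows with an explicit relative error. Small examples show that the three qualifications we attach to the original statement are necessary.

## 1 Introduction

Low-rank models in multi-class and multi-task learning are often fitted by minimizing a smooth loss plus a multiple of the trace norm. Dudík, Harchaoui and Malick [2] proposed to treat each normalized rank-one matrix as a coordinate and to run coordinate descent. Their algorithm, **R1D**, makes two kinds of moves. A *forward step* adds weight to one coordinate, and a *correction* refits the weights already in use. Their main result [2, Thm. 3.5] bounds the number of iterations needed to reach approximate optimality, both for the weights and for the matrix they represent.

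Earlier analyses are of two kinds. The original one combines a descent estimate, a case analysis of consecutive iterations, and a transfer theorem from weights to matrices. Later ones [3, 5, 8, 9] bound the objective error of related algorithms with different updates. The original is the only proof of the theorem for **R1D** that we know.

Our proof measures progress by the rescaled objective together with one bit, which records whether the weights in use are approximately stationary. A forward step gains two units in the objective and loses at most the bit. A correction gains the bit. Every move therefore gains a unit, and each iteration can be examined on its own. At termination, one line gives the matrix guarantee.

The result is a shorter argument resting on the same descent principle as [2]. The descent estimate and the right half of our chain of inequalities come from that paper, and we reprove both. Storing credit in a potential is the standard device of amortized analysis [7]. Approximate optimality conditions were turned into a relative error bound, for the Lasso, by Mairal and Yu [6].

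Sec. 2 fixes the setting. Sec. 3 states the algorithm and the theorems, and compares the proofs. Sec. 4 gives the examples. The proofs are in Appendix A.

## 2 Learning with trace-norm regularization

### 2.1 Matrix norms

Let $\|W\|_{\sigma,1}$ be the sum of the singular values of $W\in\mathbb R^{d\times k}$, and let $\|W\|_{\sigma,\infty}$ be the largest one. The *atoms* $(M_i)_{i\in\mathcal I}$ are the matrices $uv^\top$ with $\|u\|_2=\|v\|_2=1$. We use three standard facts, valid for all matrices $G,V$ and all finitely supported $\theta\ge0$:

- (N1) $\max_i\langle -G,M_i\rangle=\|G\|_{\sigma,\infty}$;
- (N2) $\langle -G,V\rangle\le\|G\|_{\sigma,\infty}\|V\|_{\sigma,1}$;
- (N3) $\|\sum_i\theta_iM_i\|_{\sigma,1}\le\sum_i\theta_i$.

The first is the variational formula for the top singular value. The second follows by applying the first to each term of an SVD of $V$. The third is the triangle inequality.

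### 2.2 Matrix optimization

Given $\lambda>0$, the problem is

$$\underset{W\in\mathbb R^{d\times k}}{\text{Minimize}}\quad\phi_\lambda(W):=\lambda\|W\|_{\sigma,1}+\phi(W).\tag{1}$$

The assumptions on the loss are those of [2]:

- (A) $\phi$ is convex;
- (B) $\phi\ge0$;
- (C) $\phi$ is differentiable and, for some norm $\|\cdot\|$ and some $H>0$,
$$\langle W'-W,\nabla\phi(W')-\nabla\phi(W)\rangle\le H\|W'-W\|^2\quad\text{for all }W,W'.$$

We put $L=H\max_i\|M_i\|^2$ and $\alpha=1/(2L)$. This is the value of $\alpha$ obtained in [2].

A matrix $W$ is an *$\varepsilon$-solution of (1)* if

- (i') $\|\nabla\phi(W)\|_{\sigma,\infty}\le\lambda+\varepsilon$, and
- (ii') $\big|\langle\nabla\phi(W),W\rangle+\lambda\|W\|_{\sigma,1}\big|\le\varepsilon\|W\|_{\sigma,1}$.

## 3 Convergence of lifted coordinate descent

### 3.1 The lifted problem

Let $\Theta^+$ be the set of finitely supported families $\theta=(\theta_i)_{i\in\mathcal I}$ of non-negative weights, and let $e_i$ be the unit weight on $i$. Write $W_\theta=\sum_i\theta_iM_i$. The lifted problem is

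$$\underset{\theta\in\Theta^+}{\text{Minimize}}\quad\psi_\lambda(\theta):=\lambda\sum_i\theta_i+\phi(W_\theta).\tag{2}$$

The derivative of $\psi_\lambda$ along $e_i$ is the *slope*

$$s_i(\theta)=\lambda+\langle\nabla\phi(W_\theta),M_i\rangle .$$

A point $\theta\in\Theta^+$ is an *$\varepsilon$-solution of (2)* if

- (a') $s_i(\theta)\ge-\varepsilon$ for all $i\in\mathcal I$, and
- (b') $|s_i(\theta)|\le\varepsilon$ for all $i\in\operatorname{supp}(\theta)$.

For the problem restricted to a finite set $S\subset\mathcal I$, one requires $\operatorname{supp}(\theta)\subseteq S$, condition (b'), and condition (a') for $i\in S$ only.

### 3.2 The algorithm and its guarantees

> **Algorithm 1: R1D** [2]
>
> **Input:** $\phi$, $\lambda$, a starting point $\theta_0\in\Theta^+$, a tolerance $\varepsilon>0$.
>
> For $t=0,1,2,\dots$:
>
> 1. Choose any $i_t$ with $s_{i_t}(\theta_t)\le\min_i s_i(\theta_t)+\varepsilon/2$.
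> 2. Set $g_t=s_{i_t}(\theta_t)$.
> 3. If $g_t\le-\varepsilon/2$, take the *forward step* $\theta_{t+1}=\theta_t+\delta e_{i_t}$, where $\delta=\varepsilon/(2L)$.
> 4. Otherwise, return $\theta_t$ if it satisfies (b'). If it does not, make a *correction*: take for $\theta_{t+1}$ any $\varepsilon$-solution of (2) restricted to $\operatorname{supp}(\theta_t)$ with $\psi_\lambda(\theta_{t+1})\le\psi_\lambda(\theta_t)$.

By (N1), Step 1 is the approximate singular-vector computation of [2]. The step $\delta$ is the one given by the proof of [2, Prop. 3.4] at tolerance $\varepsilon/2$. That a correction does not raise $\psi_\lambda$ is implicit in [2], where corrections are computed by coordinate descent and the proofs treat **R1D** as a descent method.

**Theorem 3.1** ([2, Thm. 3.5]). *Let $0<\varepsilon\le\lambda$ and $B=8\psi_\lambda(\theta_0)/(\alpha\varepsilon^2)$. Then **R1D** stops after at most $\max\{B,2\}$ iterations, the last one included. Its output $\theta$ is an $\varepsilon$-solution of (2), and $W_\theta$ is an $\varepsilon$-solution of (1).*

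The condition $\varepsilon\le\lambda$ is the hypothesis under which [2, Thm. 3.3] passes from $\theta$ to $W_\theta$. For $\varepsilon>\lambda$ the claim about $W_\theta$ is false (Sec. 4), while the iteration bound and the claim about $\theta$ remain true (Appendix B). The maximum matters only when $B<2$, where the bound $B$ can fail (Sec. 4).

The next theorem contains the asymptotic result [2, Thm. 3.6].

**Theorem 3.2.** *If $W$ is an $\varepsilon$-solution of (1) with $\varepsilon<\lambda$, then*

$$\phi_\lambda(W)\le\frac{\lambda+\varepsilon}{\lambda-\varepsilon}\,\inf\phi_\lambda .$$

*Consequently, the matrices returned by **R1D** for tolerances $\varepsilon_\ell\to0$, from arbitrary starting points, form a bounded sequence, and every cluster point of this sequence solves (1).*

### 3.3 Previous proofs

**The original proof.** Appendix A shortens the argument of [2] in three places.

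- *Counting.* In [2], one looks ahead from each correction, splits into cases on the next iteration, and bounds the number of iterations by contradiction. We check that a single quantity falls at every move. This also accounts for an initial correction and for the final test, which the count in [2] omits.
- *Passing to the matrix.* In [2], this is Thm. 3.3. It is deduced from Thm. D.3, which uses a second, norm-attaining decomposition of the output, built in Prop. D.1 with Carathéodory's theorem. We use only (N2), (N3) and the weights that the algorithm already holds.
- *Passing to the limit.* In [2], one takes limits in (i') and (ii') and recognizes the result through the subdifferential of the trace norm (Prop. 2.1). We apply the gradient inequality once.

We need neither the equivalence of the two problems [2, Thm. 3.2] nor any topology on the space of weights.

**Conditional gradient and pursuit.** The methods of [3, 8, 9] reach objective error $\varepsilon$ in $O(1/\varepsilon)$ iterations, and [5] treats general conic hulls. These methods can shrink the current iterate at every step, which a forward step of **R1D** does not do. Their guarantees do not give the stopping time of **R1D** or condition (b'). Counting steps by type is common in this literature [1, 4], and our bit plays the role of the argument in [4] that charges drop steps to other steps.

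## 4 Examples

Each example shows that one qualification in Sec. 3.2 cannot be removed. We take $d=2$ and $k=1$, so the atoms are the unit vectors of the plane and both matrix norms are Euclidean. In all three examples $H=L=1$.

**Corrections must not go uphill.** Let $\lambda=5$, $\varepsilon=2$, $M_1=(1,0)$, $M_2=(1/2,\sqrt3/2)$ and $\phi(W)=\frac12\|W-7M_1-M_2\|_2^2$. At $\theta_0=e_1+e_2$ the gradient is $-6M_1$, so $(s_1,s_2)=(-1,2)$. A forward step along the steepest coordinate gives $\theta_1=2e_1+e_2$. There the gradient is $-5M_1$, all slopes are non-negative, and $s_2=5/2>\varepsilon$, so a correction is called. But $\theta_0$ is an $\varepsilon$-solution of the restricted problem. If the correction could return it, the algorithm could cycle forever.

**The matrix claim fails for every $\varepsilon>\lambda$.** Let $\phi(W)=\frac12\|W\|_2^2$ and $c=1-\lambda/\varepsilon\in(0,1)$. Let $\theta_0$ put weight $\varepsilon/(2c)$ on each of the atoms $(c,\pm\sqrt{1-c^2})$. Then $W_{\theta_0}=(\varepsilon,0)$ and both atoms have slope $\varepsilon$, so (b') holds. The slopes of all atoms fill the interval $[\lambda-\varepsilon,\lambda+\varepsilon]$. Step 1 may therefore give $g_0=\lambda-\varepsilon/2>-\varepsilon/2$, and the algorithm returns $\theta_0$. Condition (ii') then reads $\varepsilon^2+\lambda\varepsilon\le\varepsilon^2$, which is false.

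**Two iterations may be needed however small $B$ is.** Let $\phi=0$, $\varepsilon<\lambda$ and $\theta_0=\eta e_1$ with $\eta>0$. All slopes equal $\lambda$. The first iteration corrects to $0$ and the second one stops, whereas $B=16\lambda\eta/\varepsilon^2$ tends to $0$ with $\eta$.

## 5 Conclusion

The iteration bound of rank-one descent follows from a potential made of the objective and one bit. The quality of its output follows from norm duality. The algorithm and the constant are those of [2], and we claim no improvement in the rate.

# Appendix

## A Proofs

**Theorem 3.1.** *Let $0<\varepsilon\le\lambda$ and $B=8\psi_\lambda(\theta_0)/(\alpha\varepsilon^2)$. Then **R1D** stops after at most $\max\{B,2\}$ iterations, the last one included. Its output $\theta$ is an $\varepsilon$-solution of (2), and $W_\theta$ is an $\varepsilon$-solution of (1).*

*Proof.* Put $D=\varepsilon^2/(8L)$, so that $B=2\psi_\lambda(\theta_0)/D$, and define

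$$P(\theta)=\max\{2\psi_\lambda(\theta)/D,\;2\}-\mathbf 1[\theta\text{ satisfies (b')}].$$

Every move lowers $P$ by at least $1$:

- A correction does not raise $\psi_\lambda$, and it turns the indicator from $0$ to $1$.
- In a forward step, (C) bounds the derivative of $r\mapsto\psi_\lambda(\theta_t+re_{i_t})$ by $-\varepsilon/2+Lr$ for $r\ge0$. So $\psi_\lambda$ falls by at least $\varepsilon\delta/2-L\delta^2/2=D$. By (B), its new value is at least $\lambda\delta\ge D$. Hence the maximum falls by at least $2$, while the indicator changes by at most $1$.

If iteration $t$ is reached, then $1\le P(\theta_t)\le\max\{B,2\}-t$. This is the iteration bound.

Let $\theta=\theta_t$ be the output, $W=W_\theta$ and $G=\nabla\phi(W)$. The stopping test gives (b'). With (N1) and Step 1, it also gives

$$\lambda-\|G\|_{\sigma,\infty}=\min_i s_i(\theta)\ge g_t-\varepsilon/2>-\varepsilon,$$

which proves both (a') and (i'). Finally, using in turn (N2) with (i'), then (b'), then (N3) with $\varepsilon\le\lambda$,

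$$-(\lambda+\varepsilon)\|W\|_{\sigma,1}\le\langle G,W\rangle=\sum_i\theta_i\big(s_i(\theta)-\lambda\big)\le-(\lambda-\varepsilon)\sum_i\theta_i\le-(\lambda-\varepsilon)\|W\|_{\sigma,1}.$$

This is (ii'). □

The same proof allows any forward step of length at least $\delta$ that ends no higher than the step $\delta$ does. Examples are the step $-g_t/L$ and exact line search.

**Theorem 3.2.** *If $W$ is an $\varepsilon$-solution of (1) with $\varepsilon<\lambda$, then $\phi_\lambda(W)\le\frac{\lambda+\varepsilon}{\lambda-\varepsilon}\inf\phi_\lambda$. Consequently, the matrices returned by **R1D** for tolerances $\varepsilon_\ell\to0$, from arbitrary starting points, form a bounded sequence, and every cluster point of this sequence solves (1).*

*Proof.* Let $G=\nabla\phi(W)$. For every $V$,

$$(1-\varepsilon/\lambda)\,\phi_\lambda(W)\le\phi(W)-\langle G,W\rangle\le\phi(V)-\langle G,V\rangle\le(1+\varepsilon/\lambda)\,\phi_\lambda(V).$$

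The first inequality uses (B) and (ii'), the second is convexity, and the third uses (B), (N2) and (i'). This proves the bound.

By Theorem 3.1, the bound applies to the output $W_\ell$ once $\varepsilon_\ell<\lambda$, so $\phi_\lambda(W_\ell)\to\inf\phi_\lambda$. The sequence is bounded because $\lambda\|W_\ell\|_{\sigma,1}\le\phi_\lambda(W_\ell)$. Its cluster points are minimizers because $\phi_\lambda$ is continuous. □

## B Tolerances larger than $\lambda$

Here we check that, for $\varepsilon>\lambda$, only the claim about $W_\theta$ is lost. The proof of (a') and (b') placed no restriction on $\varepsilon$. The count used only $\lambda\delta\ge D$, which holds whenever $\varepsilon\le4\lambda$.

Suppose that $\varepsilon>4\lambda$. When a correction is called at $\theta$, all slopes exceed $-\varepsilon$ and (b') fails. So some $s_i(\theta)>\varepsilon$, and $\langle\nabla\phi(W_\theta),M_i\rangle>3\varepsilon/4$. By (C), subtracting $\frac{3\varepsilon}{4L}M_i$ from $W_\theta$ lowers $\phi$ by at least $9\varepsilon^2/(32L)>2D$. By (B), $\psi_\lambda(\theta)>2D$.

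Once $\psi_\lambda<2D$, there is therefore no further correction and at most one forward step, so at most two iterations remain. This settles the case $\psi_\lambda(\theta_0)<2D$.

Otherwise, consider any $t$ with $\psi_\lambda(\theta_t)\ge2D$. The maximum in $P$ equals its first argument at $\theta_0,\dots,\theta_t$, so the argument of Appendix A gives $3\le P(\theta_t)\le B-t$. Taking the last such $t$, the run has at most $(t+1)+2\le B$ iterations.

## C Extension to gauge regularization

Let the atoms form any compact set whose convex hull $\mathcal B$ has $0$ in its interior. Put

$$\Omega(W)=\inf\{r\ge0:W\in r\mathcal B\},\qquad\Omega^\circ(G)=\max_i\langle G,M_i\rangle .$$

Replace $\|W\|_{\sigma,1}$ by $\Omega(W)$ and $\|G\|_{\sigma,\infty}$ by $\Omega^\circ(-G)$ throughout. Then (N1) is a definition. Property (N2) holds because $V\in r\mathcal B$ implies $\langle-G,V\rangle\le r\,\Omega^\circ(-G)$. Property (N3) holds because $W_\theta\in(\sum_i\theta_i)\mathcal B$. The sublevel sets of $\Omega$ are bounded because $\mathcal B$ is.

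The proofs use nothing else about the regularizer. Both theorems therefore hold for the gauge version of the algorithm, **AtomDescent** [2, Appendix D].
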